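\documentclass[12pt]{amsart}
\usepackage[textheight=23.5cm, left=2cm, right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\abs[1]{\lvert#1\rvert}
\newcommand\ip[1]{\langle#1\rangle}
\renewcommand{\Pr}{\mathrm{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OP}{O_{\mathrm P}}
\newcommand{\oP}{o_{\mathrm P}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[Sharp time horizons for random semigroups]{Sharp time horizons \\ in the limit theorems for random semigroups \\ on a Hilbert space}
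\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A_1,A_2,\ldots$ be uniformly bounded i.i.d.\ random operators on a real Hilbert space.
At a fixed time $t$, the matrix elements of $e^{A_1t/n}\ldots e^{A_nt/n}$ satisfy the Central Limit Theorem.
We find how fast $T_n$ may grow if the supremum of the normalized error over $t\leq T_n$ is to stay close, in the Kolmogorov distance, to the supremum of the limiting Gaussian process (assumed to be non-zero).
The horizon has order $\log n$ in general, $n^{1/4}/\log n$ for contraction semigroups, and $n^{1/2}/\log^{3/2}n$ for orthogonal groups in finite dimension.
Examples show that none of these orders can be increased.
In the last case, if the generator does not almost surely commute with its mean, the uniform Law of Large Numbers holds exactly for $T_n=o(\sqrt{n/\log n})$, and on the critical scale the errors fill a sub-Riemannian ball.
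\end{abstract}

\maketitle

\section{Introduction}

The compositions
\[
    P_n(t):=e^{A_1t/n}\ldots e^{A_nt/n}
\]
of i.i.d.\ random semigroups approximate the semigroup $e^{\E At}$.
They describe random quantum dynamics \cite{GOSS} and are used for the simulation of Hamiltonians \cite{Campbell}.
The known results on the error of this approximation may be sorted by the times which they cover.
\begin{itemize}[nosep]
    \item In \cite{DS} the Strong Law of Large Numbers is proved uniformly on a fixed segment $[0,T]$.
    In \cite{Kom} it is extended to the norm topology and to integrable generators on any Banach space, still on a fixed segment.

    \item In \cite{HNTW, CHKT} concentration inequalities are obtained at a single time $t$.
    For unitary factors they bound the error on a given vector by $O(t/\sqrt n)$.

    \item In \cite{Berger, Watkins} diffusion limits are found for steps of size $1/\sqrt n$.
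    This corresponds to a single $t$ of order $\sqrt n$.

    \item In \cite{Dzh} the Central Limit Theorem (CLT) for $P_n(1)$ is proved in the Weak Operator Topology.
    It is asked there whether the supremum of the normalized error over $t\in[0,T]$ also converges in distribution.
\end{itemize}

We answer this question affirmatively, and our main goal is to find how far the answer extends when $T$ grows with $n$.
For unitary factors the single-time results suggest the horizon $\sqrt n$.
This is too optimistic.
In finite dimension the CLT for the supremum holds for $T=o(\sqrt n/\log^{3/2}n)$, and for one qubit it fails on exactly this scale, where we compute the limit law.
In infinite dimension the horizon drops to $n^{1/4}/\log n$.
In finite dimension we also locate the end of the uniform Law of Large Numbers (LLN).
It is $\sqrt{n/\log n}$ for \emph{every} bounded skew-symmetric generator which does not almost surely commute with its mean.

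The logarithms appear because the same operators $A_k$ are used for all $t$.
So $t$ acts as a frequency, and the linear part of the error is a random trigonometric polynomial.
The maxima of such polynomials are classical \cite{SZ, Halasz, DM}, and Lemma~\ref{l:sz} below is a variant of the Salem--Zygmund theorem.
The horizons are determined by the non-linear part.
We estimate it by the martingale method used in \cite{HNTW, CHKT, Dzh}, and we compare maxima by the theorems of \cite{CCK}.
Our limit set has the same form as the cluster sets in Strassen-type laws for diffusions \cite{Baldi}.

The results (Theorems~\ref{t:clt}, \ref{t:sharp} and~\ref{t:ball}) are stated in~\S\ref{s:main}.
They are proved in~\S\ref{s:clt}, \S\ref{s:sharp} and~\S\ref{s:ball}, respectively.

\section{Background and statements}\label{s:main}

As in \cite{Dzh}, $\Hcal$ is a Hilbert space over $\R$, and $A,A_1,A_2,\ldots$ are i.i.d.\ Bochner measurable random operators on $\Hcal$ with $\norm A\leq\rho$ for a constant $\rho>0$.
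We call $A$ \textbf{\emph{dissipative}} if $\ip{v,Av}\leq0$ for all $v$, that is, if $e^{At}$ is a contraction for $t\geq0$.
This includes \textbf{\emph{skew-symmetric}} operators, for which $A^*=-A$.
A unitary group on a complex space has a skew-symmetric generator on the underlying real space.

Denote $B:=\E A$, $X:=A-B$ and $X_k:=A_k-B$.
For $x,y\in\Hcal$ put
\[
    D_n(t):=\sqrt n\,\ip{y,(P_n(t)-e^{Bt})x},
    \qquad
    \phi_t(s):=t\,\ip{y,e^{Bts}Xe^{Bt(1-s)}x}.
\]
The \textbf{\emph{limit process}} $G$ is the zero-mean Gaussian process with
\[
    \E G(t)G(t')=\int_0^1\E\phi_t(s)\phi_{t'}(s)\,ds.
\]
The map $t\mapsto\phi_t\in L^2([0,1]\times\Omega)$ is entire, so we take $G$ with analytic paths.
The theorem of \cite{Dzh} says that $D_n(1)\to G(1)$ in distribution.
We call $G$ \textbf{\emph{non-zero}} if $\Var G(t)>0$ for some $t$.

Write $\norm f_T:=\sup_{0\leq t\leq T}\norm{f(t)}$ for a scalar or vector function $f$, and
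\[
    \Delta_n(T):=\sup_{u\in\R}\bigl|\Pr(\norm{D_n}_T\leq u)-\Pr(\norm G_T\leq u)\bigr|.
\]

\begin{theorem}\label{t:clt}
Let $G$ be non-zero and $\inf_nT_n>0$.
Then $\Delta_n(T_n)\to0$ in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
    \item $T_n\leq c\log n$ for large $n$, where $c<1/(2\rho)$;
    \item $A$ is dissipative and $T_n=o(n^{1/4}/\log n)$;
    \item $A$ is skew-symmetric, $\dim\Hcal<\infty$ and $T_n=o(n^{1/2}/\log^{3/2}n)$.
\end{enumerate}
\end{theorem}

Case~(a) with a constant $T_n$ answers the question of \cite{Dzh} for non-zero $G$.
(If $G=0$, then $\norm{D_n}_T\to0$ in probability, by~\eqref{eq:rem} below applied to $A-\rho I$.)
The next theorem shows that all three horizons are sharp.
Define $a=a(T)>0$ by
\[
    a^2e^{a^2/2}=\frac{T}{\pi\sqrt3},
    \qquad\text{so that } a\sim\sqrt{2\log T}\text{ as }T\to\infty.
\]

\begin{theorem}\label{t:sharp}
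There are the following examples, in each of which $G$ is non-zero.
\begin{enumerate}[label=\textup{(\alph*)}]
    \item For any $\rho>0$ and $c>1/(2\rho)$ there are $A,x,y$ on $\R^3$ with $\norm A\leq\rho$ and $\Delta_n(c\log n)\to1$.

    \item For any positive sequence with $\limsup T_n\,n^{-1/4}\log n=\infty$ there are $A,x,y$ on a separable Hilbert space such that $A$ is skew-symmetric, takes four values, and $\limsup\Delta_n(T_n)>0$.

    \item On $\R^3$ let $Av:=(e_3+\zeta)\times v$, where $\zeta$ is uniform on the four vectors $(\pm1,\pm1,0)$.
    Let $x=e_3$, $y=e_1-e_3$, and $T=T_n\sim c\,n^{1/2}/\log^{3/2}n$ with $c>0$.
    Then for any $z\in\R$
    \begin{align*}
        \Pr\bigl(\norm G_T\leq T(a+z/a)\bigr)&\to\exp(-e^{-z}),\\
        \Pr\bigl(\norm{D_n}_T\leq T(a+z/a)\bigr)&\to\exp\bigl(-e^{-z}\cosh(c/2)\bigr).
    \end{align*}
    In particular, $\Delta_n(T_n)$ has a positive limit for every $c>0$.
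\end{enumerate}
\end{theorem}

Example~(c) is the Bloch vector of a qubit in a random magnetic field.

Now we pass to the LLN.
Let $\Hcal=\R^d$ and let $A$ be skew-symmetric.
Let $\g$ be the space of skew-symmetric matrices with the Hilbert--Schmidt inner product.
Write $X=X^0+X^1$, where $X^0$ is the orthogonal projection of $X$ onto the matrices commuting with $B$, and put $X^1(s):=e^{Bs}X^1e^{-Bs}$.
The \textbf{\emph{averaged covariance}} is the non-negative symmetric operator $\Gamma$ on $\g$ given by
\[
    \ip{\lambda,\Gamma\lambda}:=\lim_{t\to\infty}\frac1t\int_0^t\E\ip{\lambda,X^1(s)}^2\,ds.
\]
Its trace is $\E\ip{X^1,X^1}$, so $\Gamma=0$ if and only if $AB=BA$ almost surely.
The \textbf{\emph{sub-Riemannian ball}} of radius $c$ is the set of orthogonal matrices
\[
    K_c:=\bigl\{g(1)\ :\ g'=g\cdot(\Gamma^{1/2}w),\ \ g(0)=I,\ \ \norm w_{L^2([0,1],\g)}\leq c\bigr\}.
\]
Let $\T$ be the closure of $\{e^{Bt}:t\in\R\}$.

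\begin{theorem}\label{t:ball}
Let $A$ be skew-symmetric on $\R^d$, and let $T_n\sim c\sqrt{n/\log n}$ with $c>0$.
Then
\[
    \bigl\{(P_n(t)e^{-Bt},\,e^{Bt})\ :\ 0\leq t\leq T_n\bigr\}\xrightarrow[n\to\infty]{\Pr}K_c\times\T
\]
in the Hausdorff distance.
Consequently, if $\Pr(AB\neq BA)>0$, then for any positive sequence $T_n$
\[
    \sup_{0\leq t\leq T_n}\norm{P_n(t)-e^{Bt}}\xrightarrow[n\to\infty]{\Pr}0
    \quad\text{if and only if}\quad T_n=o\bigl(\sqrt{n/\log n}\bigr).
\]
\end{theorem}

Note that on this scale the error at any single prescribed time still tends to zero in probability.
For the qubit above, $K_c$ is the set of rotations obtained by rolling a unit ball on a plane, without slipping or twisting, along paths of length at most $c$.
We leave open the borderline cases $c=1/(2\rho)$ in Theorem~\ref{t:clt}(a) and $T_n\asymp n^{1/4}/\log n$ in Theorem~\ref{t:clt}(b).

\section{Proof of the Central Limit Theorem}\label{s:clt}

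From now on $n$ is large and $T=T_n$.
The positive constants $C,c_0$ do not depend on $n$, $t$ or $q$, and may change from line to line.
For random variables, $\sim$ means that the ratio tends to $1$ in probability.

We use two general estimates.
First, for Hilbert space valued martingale differences $d_k$ and $q\geq2$,
\begin{equation}\label{eq:mart}
    \Bigl\|\sum_kd_k\Bigr\|_{L^q}^2\leq q\sum_k\norm{d_k}_{L^q}^2.
\end{equation}
The real case is in \cite[Theorem~2.1]{Rio}.
The general case follows since a separable Hilbert space embeds isometrically into $L^q$.
Second, for $T\leq n$ call $[0,T]\cap n^{-3}\mathbb Z$ the \emph{grid}.
It has at most $2n^4$ points.
Bounding the maximum over the grid by the $\ell_q$-norm, we get for any $Cn$-Lipschitz random function $f$
\begin{equation}\label{eq:grid}
    \E\norm f_T\leq C\sup_{t\leq T}\norm{f(t)}_{L^q}+Cn^{-2},\qquad q=\log n.
\end{equation}

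Denote $h:=t/n$ and
\[
    L_n(t):=h\sum_{k=1}^ne^{Bkh}X_ke^{B(n-k)h},\qquad R_n(t):=P_n(t)-e^{Bt}-L_n(t).
\]

\begin{lemma}\label{l:lin}
Let $A$ be dissipative and $\norm x=1$.
For any $n\geq1$, $t\geq0$ and $q\geq2$, with $\theta:=\rho t/\sqrt n$,
\[
    \norm{(P_n(t)-e^{Bt})x}_{L^q}\leq4\sqrt q\,\theta,\qquad\norm{R_n(t)x}_{L^q}\leq9q\theta^2.
\]
Moreover,
\begin{equation}\label{eq:rem}
    \E\sup_{t\leq n}\frac{\norm{R_n(t)x}}{1+t^2}=O\Bigl(\frac{\log n}n\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The operator $e^{Ah}-e^{Bh}=\int_0^he^{B(h-s)}Xe^{As}\,ds$ differs from $he^{Bh}X$ by at most $2\rho^2h^2$ in norm.
Put $Q_k:=e^{A_{k+1}h}\ldots e^{A_nh}$.
By telescoping,
\[
    P_n(t)-e^{Bt}=\sum_ke^{B(k-1)h}(e^{A_kh}-e^{Bh})Q_k=h\sum_ke^{Bkh}X_kQ_k+\Theta,\qquad\norm\Theta\leq2\theta^2.
\]
The terms of the last sum are martingale differences as $k$ decreases from $n$ to $1$.
By~\eqref{eq:mart} the first norm in the lemma is at most $\min\{2,\,2\sqrt q\theta+2\theta^2\}\leq4\sqrt q\theta$.
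Next,
\begin{equation}\label{eq:R}
    R_n(t)x=h\sum_ke^{Bkh}X_k(Q_k-e^{B(n-k)h})x+\Theta x.
\end{equation}
The first bound, applied to $n-k$ factors with the same step $h$, gives $\norm{(Q_k-e^{B(n-k)h})x}_{L^q}\leq4\sqrt q\theta$.
So~\eqref{eq:mart} bounds the second norm by $8q\theta^2+2\theta^2$.
Finally, $\norm{R_n(t)}+\norm{R_n'(t)}\leq C(1+t)$, and~\eqref{eq:grid} gives~\eqref{eq:rem}.
\end{proof}

We need Theorems~3.1 and~3.2 of \cite{CCK}, in the coupling form given by Lemma~4.1 there.
Let $p\geq2$, $\mu\in\R^p$, $\delta>0$, and write $v^*:=\max_j(v_j+\mu_j)$ for $v\in\R^p$.
The constants are absolute.
\begin{enumerate}[label=(G\arabic*)]
    \item Let $\xi_k$ be independent zero-mean vectors in $\R^p$ with third moments, and let $\tilde\xi_k$ be independent zero-mean Gaussian vectors with the same covariances.
    Then $(\sum\xi_k)^*$ and $(\sum\tilde\xi_k)^*$ can be coupled to differ by more than $C\delta$ with probability at most
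    \[
        \frac{C\log^2p}{\delta^3}\Bigl(\max_j\sum_k\E\abs{\xi_{kj}}^3+\sum_k\E\chi(\xi_k)+\sum_k\E\chi(\tilde\xi_k)\Bigr),
    \]
    where $\chi(v):=\norm v_\infty^3\mathbf1\{\norm v_\infty>\delta/\log p\}$.
    \item Let $Z,Z'$ be zero-mean Gaussian vectors in $\R^p$ whose covariances differ entrywise by at most $\gamma$.
    Then $Z^*$ and $(Z')^*$ can be coupled to differ by more than $\delta$ with probability at most $C\sqrt{\gamma\log p}/\delta$.
\end{enumerate}

\begin{lemma}\label{l:cck}
Fix $\eta>0$, and let $2\leq p\leq n^5$, $\mu$ and $\sigma>0$ depend on $n$.
Let $S$ be a sum of $n$ independent zero-mean vectors in $\R^p$ with coordinates bounded by $Cn^{-\eta}\sigma$, and let $\Var S_j\leq C\sigma^2$ for all $j$.
Let $Z$ be a zero-mean Gaussian vector whose covariance differs from that of $S$ entrywise by at most $Cn^{-\eta}\sigma^2$.
Then there is a coupling with $S^*-Z^*=\OP(n^{-\eta/4}\sigma)$.
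\end{lemma}

\begin{proof}
Take $\delta=n^{-\eta/4}\sigma$.
In~(G1) the first sum is $O(n^{-\eta}\sigma^3)$, the second vanishes, and the third is $O(n^{-\eta}\sigma^3)$ by the Gaussian tail bound.
So the probabilities in~(G1) and~(G2) are $O(n^{-\eta/4}\log^2n)$.
\end{proof}

\begin{lemma}\label{l:anti}
Consider a sequence of zero-mean Gaussian vectors $Z\in\R^p$ with $p\to\infty$.
Put $M:=\max_j\abs{Z_j}$, and let $m:=\E M>0$.
Suppose that either $\delta\log p=o(m)$, or $\delta=o(m)$ and the covariances have bounded rank.
Then $\sup_u\Pr(u\leq M\leq u+\delta)\to0$.
\end{lemma}

\begin{proof}
Let $\sigma^2$ be the largest variance of a coordinate.
By the Gaussian Poincar\'e inequality, $\Var M\leq\sigma^2$.
Looking at that coordinate and using Chebyshev's inequality, we get for $\eps\leq1/2$
\[
    \Pr(M\leq\eps m)\leq\min\{\eps m/\sigma,\ 4\sigma^2/m^2\}\leq2\eps^{2/3}.
\]
So it suffices to consider $u\geq\eps m$ with a fixed $\eps>0$.

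Put $\sigma_0:=u/(2\sqrt{\log p})$.
The coordinates of variance less than $\sigma_0^2$ reach $u$ in modulus with total probability at most $2/p$.
By Nazarov's inequality \cite[Theorem~1]{Naz}, the maximum of at most $2p$ jointly Gaussian zero-mean variables with variances at least $\sigma_0^2$ has density at most $(\sqrt{2\log2p}+2)/\sigma_0$.
Hence the probability in question is at most $2/p+C\delta\log p/u$.

If the rank is $r$, then $M$ is a norm of a standard Gaussian vector in $\R^r$.
A change of variables gives $\Pr(M\leq u+\delta)\leq(1+\delta/u)^r\,\Pr(M<u)$, which settles this case.
\end{proof}

In the next lemma $A$ is skew-symmetric on $\R^d$.
A set $J\subset\R$ is \emph{relatively dense} if it meets every interval of some fixed length.
By almost periodicity, $\{t:\norm{e^{Bt}-U}<\eps\}$ is relatively dense for any $U\in\T$ and $\eps>0$.
For a step function $\lambda\colon[0,1]\to\g$ put
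\[
    f_t(s):=\ip{\lambda(s),X^1(ts)},\qquad\sigma_\lambda^2:=\int_0^1\ip{\lambda(s),\Gamma\lambda(s)}\,ds.
\]

\begin{lemma}\label{l:dec}
In $L^2([0,1]\times\Omega)$ we have $\ip{f_t,f_t}=\sigma_\lambda^2+O(1/t)$.
For fixed $\eps\in(0,1)$, a fixed relatively dense $J$ and large $T$, there are at least $c_0T/\log T$ points in $J\cap[(1-\eps)T,T]$ such that $\abs{\ip{f_t,f_{t'}}}\leq C/\log T$ for any two of them.
\end{lemma}

\begin{proof}
We have $X^1(s)=\sum_{\omega\in F}e^{i\omega s}X^{(\omega)}$, where $F$ is a finite non-random set of non-zero reals and $X^{(\omega)}$ are bounded random complex matrices.
Thus $\ip{f_t,f_{t'}}$ is a fixed linear combination of the integrals of $e^{i(\omega t+\omega't')s}$ over the steps of $\lambda$.
Each integral is at most $2/\abs{\omega t+\omega't'}$ in modulus.
For $t=t'$ the terms with $\omega+\omega'=0$ add up to $\sigma_\lambda^2$.
This gives the first claim.

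The set $J\cap[(1-\eps)T,T]$ contains $c_0T$ points at mutual distances at least $1$.
Choose among them greedily so that $\abs{\omega t+\omega't'}\geq\log T$ for all $\omega,\omega'\in F$ and all chosen $t\neq t'$.
Each choice excludes at most $C\log T$ points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:clt}]
Put $\gamma:=\rho$ in case~(a), and $\gamma:=0$ otherwise.
The operator $A-\gamma I$ is dissipative, and passing to it multiplies $P_n$, $L_n$, $R_n$ and $\phi_t$ by $e^{-\gamma t}$.
Denote
\[
    m:=\E\norm G_T,\qquad\beta:=e^{\gamma T}T^2/\sqrt n.
\]
Since $G$ is analytic and non-zero, and $\inf T_n>0$, we have $m\geq c_0$.
We claim that
\begin{enumerate}[label=(\roman*),nosep]
    \item $e^{\gamma T}T/\sqrt n\leq Cn^{-\eta}m$ for some $\eta\in(0,1/2]$;
    \item either $\beta\log^2n=o(m)$, or $\beta\log n=o(m)$ and the variables $G(t)$ span a finite-dimensional space.
\end{enumerate}
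In cases~(a) and~(b) both claims follow from $m\geq c_0$.

In case~(c), the decomposition $X=X^0+X^1$ gives $\phi_t=\phi_t^0+\phi_t^1$ and $G=G^0+G^1$.
Define $\lambda_t\in\g$ by $\ip{\lambda_t,V}=\ip{y,Ve^{Bt}x}$ for $V\in\g$.
Then $\phi_t^1(s)=t\ip{\lambda_t,X^1(ts)}$, and $G^0(t)=t\ip{\lambda_t,\Xi}$ for a Gaussian matrix $\Xi$.
If $\phi_t^1=0$ for all $t$, then $G=G^0$ spans a finite-dimensional space, and $t^{-2}\Var G(t)$ is a non-zero almost periodic function.
So $m\geq c_0T$, and the claims hold.

Otherwise take $t_0$ with $\phi_{t_0}^1\neq0$, and take the constant function $\lambda:=\lambda_{t_0}$.
Then $\sigma_\lambda^2>0$, since it is the mean value of a non-negative non-zero trigonometric polynomial.
On $J:=\{t:\norm{e^{Bt}-e^{Bt_0}}<\eps\}$ we have $\abs{\phi_t^1-tf_t}\leq C\eps t$.
For small $\eps$ and large $T$, Lemma~\ref{l:dec} therefore gives $c_0T/\log T$ points of $[T/2,T]$ at which the functions $\phi_t^1$ are at mutual $L^2$-distances at least $\sigma_\lambda T/4$.
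By Sudakov's minoration \cite[\S3.3]{LT}, $\E\norm{G^1}_T\geq c_0T\sqrt{\log T}$ for large $T$, while $\E\norm{G^0}_T\leq CT$.
Together with $m\geq c_0$ this gives $m\geq c_0T\sqrt{\log(2+T)}$.
Now~(i) is clear, and~(ii) follows by considering $T\leq n^{1/4}$ and $T>n^{1/4}$ separately.

Let us deduce the theorem from the claims.
Put $S(t):=\sqrt n\ip{y,L_n(t)x}$.
Let $M'$ and $M$ be the maxima of $\abs S$ and $\abs G$ over the grid.
We have $\norm{S'}_T\leq C\sqrt n\,e^{\gamma T}T$ and $\E\norm{G'}_T\leq\E\abs{G'(0)}+\int_0^T\E\abs{G''(t)}\,dt\leq Ce^{\gamma T}T^2$.
Together with~\eqref{eq:rem} this gives
\[
    \norm{D_n}_T=M'+\OP(\beta\log n),\qquad\E\bigl|\norm G_T-M\bigr|=O(\beta).
\]
In particular, $\E M\sim m$.

The $n$ independent summands of $S(t)$ are bounded by $Cn^{-\eta}m$, by~(i).
The covariance of $S$ is obtained from that of $G$ by replacing $\phi_t(s)$ with $\phi_t(\lceil ns\rceil/n)$.
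This changes $\phi_t$ by at most $C\beta/\sqrt n\leq m/\sqrt n$, while $\norm{\phi_t}_{L^2}=\sqrt{\pi/2}\,\E\abs{G(t)}\leq2m$.
So the covariances differ by $O(m^2/\sqrt n)$.
Lemma~\ref{l:cck}, applied to the values of $\pm S$ and $\pm G$ on the grid, gives a coupling with $M'-M=\OP(n^{-\eta/4}m)$.

Thus each of $\norm{D_n}_T$ and $\norm G_T$ can be coupled with $M$ up to $\OP(\beta\log n+n^{-\eta/4}m)$.
By~(ii) there is $\delta$ of larger order than this error to which Lemma~\ref{l:anti} applies.
Hence the Kolmogorov distances from both variables to $M$ tend to zero.
\end{proof}

\section{Proof of the sharpness}\label{s:sharp}

\begin{lemma}[{cf.~\cite{SZ, Halasz}}]\label{l:sz}
Let $A$ be skew-symmetric on $\R^d$.
Fix a step function $\lambda\colon[0,1]\to\g$ and a relatively dense set $J$, and put
\[
    Y_n(t):=\frac1{\sqrt n}\sum_{k=1}^n\ip{\lambda(k/n),X_k^1(tk/n)}.
\]
If $n^{1/6}\leq T\leq\sqrt n$, then
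\[
    \sup_{t\in J\cap[0,T]}\frac{tY_n(t)}{T\sqrt{2\log T}}\xrightarrow[n\to\infty]{\Pr}\sigma_\lambda.
\]
\end{lemma}

\begin{proof}
The covariance of $Y_n$ is a Riemann sum, equal to $\ip{f_t,f_{t'}}+O(T/n)$.
By~\eqref{eq:mart} and~\eqref{eq:grid}, $\norm{Y_n}_T+\norm{Y_n'}_T=\OP(\sqrt{\log n})$.
So in the upper bound we may discard $t\leq\sqrt T$ and restrict $t$ to the multiples of $1/\log n$.
At these points $\Var Y_n(t)=\sigma_\lambda^2+o(1)$.
For any $\eps>0$, Bernstein's inequality gives
\[
    \Pr\bigl(\abs{Y_n(t)}>(\sigma_\lambda+\eps)\sqrt{2\log T}\bigr)\leq T^{-1-\eps'}
\]
with some $\eps'>0$.
The union bound proves the upper estimate, and the whole lemma if $\sigma_\lambda=0$.

For the lower estimate take the $p\geq c_0T/\log T$ points of Lemma~\ref{l:dec}.
At these points the variances of $Y_n$ tend to $\sigma_\lambda^2>0$ and the correlations tend to $0$, uniformly.
By Lemma~\ref{l:cck} we may replace $Y_n$ by a Gaussian vector with the same covariance.
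Normalize its variances and compare it, by Slepian's inequality \cite[\S3.3]{LT}, with $(\sqrt\eps N_0+\sqrt{1-\eps}N_j)_{j\leq p}$, where $N_j$ are independent standard Gaussians.
We get that the maximum is at least $(\sigma_\lambda\sqrt{1-\eps}-\oP(1))\sqrt{2\log p}$.
Since $\eps$ is arbitrary, the lemma follows.
\end{proof}

Let $Z$ be the smooth stationary zero-mean Gaussian process with covariance function $\sin t/t$.

\begin{lemma}\label{l:gumbel}
For fixed $s,z\in\R$ and $a=a(T)$,
\[
    \Pr\Bigl(\,\sup_{0\leq t\leq T}\Bigl|\frac tTZ(t)+\frac sa\Bigr|\leq a+\frac za\Bigr)\xrightarrow[T\to\infty]{}\exp(-e^{-z}\cosh s).
\]
\end{lemma}

\begin{proof}
By Rice's formula, $Z$ has on average $\nu(u):=e^{-u^2/2}/(2\pi\sqrt3)$ upcrossings of the level $u$ per unit time.
The choice of $a$ gives
\begin{equation}\label{eq:nu}
    \frac T{a^2}\,\nu\Bigl(a+\frac va\Bigr)=\frac12e^{-v-v^2/(2a^2)}.
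\end{equation}
The covariance of $Z$ is smooth and is $o(1/\log t)$ at infinity.
So its maximum and minimum are asymptotically independent \cite{Berman}, \cite[\S11.1]{LLR}: if $l\to\infty$, $l\nu(u)\to\tau$ and $l\nu(u')\to\tau'$ with $u,u'>0$, then
\begin{equation}\label{eq:berman}
    \Pr(-u'\leq Z\leq u\text{ on }[0,l])\to e^{-\tau-\tau'}.
\end{equation}

Write $t=T(1-v/a^2)$ with $0\leq v<a^2$.
Our event says that $-u_+(v)\leq Z(t)\leq u_-(v)$ for all $v$, where
\[
    u_\pm(v):=\frac{a+(z\pm s)/a}{1-v/a^2}=a+\frac{z\pm s+v+o(1)}a,
\]
uniformly for bounded $v$.
For large $T$ we also have $u_\pm(v)\geq a+(z\pm s+v/2)/a$ for all $v$.
By Rice's formula and~\eqref{eq:nu}, a violation with $v\in[j,j+1]$ has probability at most $Ce^{-j/2}$.
So, up to an error $Ce^{-N/2}$, we may consider only $v\in[0,N]$.

Cut $[0,N]$ into intervals of length $\eps$.
On the $j$th interval freeze the weight $t/T$ at an endpoint $v_j$.
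The left endpoints give a lower bound for the probability, and the right endpoints give an upper bound.
From each of the corresponding $t$-intervals, of length $\eps T/a^2$, remove the final piece of length $\sqrt T$.
By Rice's formula this changes the probability by $o(1)$.
Now the covariances between different intervals are at most $T^{-1/2}$.
Restricting $t$ to multiples of $T^{-2}$ changes the supremum by $\OP(1/T)$, since $\E\norm{Z'}_T\leq CT$.
Hence~(G2) with $\delta=T^{-1/8}$ lets us use independent copies of $Z$ on different intervals, at the cost of $\oP(1/a)$ in the supremum.
For independent copies, \eqref{eq:nu} and~\eqref{eq:berman} give the limit $\exp(-\eps\sum_je^{-z-v_j}\cosh s)$.
It is continuous in $z$, so the errors $\oP(1/a)$ do not affect it.
Let $\eps\to0$ and then $N\to\infty$.
\end{proof}

Now let $A$ be the operator from Theorem~\ref{t:sharp}(c).
Then $e^{Bt}$ is the rotation about the vertical axis $e_3$, and $Xv=X^1v=\zeta\times v$.
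Denote
\[
    u_n(t):=\ip{e_1,P_n(t)e_3},\qquad w_n(t):=1-\ip{e_3,P_n(t)e_3},\qquad\ell(t):=L_n(t)e_3=h\sum_ke^{Bkh}(\zeta_k\times e_3).
\]
The vectors $\zeta_k\times e_3$ are horizontal and have the identity covariance in the horizontal plane.
Let $\ell_1$ be the first coordinate of $\ell$.
For a function or a constant $\psi$ put
\[
    D_n^\psi:=\sqrt n\,(\psi u_n+w_n),\qquad G^\psi(t):=\psi(t)\,tZ(t).
\]

\begin{lemma}\label{l:qubit}
Let $T\geq n^{1/5}$ and $r:=Ta/\sqrt n\to0$.
Then $\norm{\ell_1}_T\sim\norm\ell_T\sim r$ and $\norm{\ell_1}_{T/2}\sim r/2$.
Uniformly on $[0,T]$,
\begin{equation}\label{eq:uw}
    u_n=\ell_1+\oP(r^2),\qquad w_n=\tfrac12\norm\ell^2+\oP(r^2).
\end{equation}
If, in addition, $\alpha=\alpha_n\in(0,1]$ and $Ta^3/(2\alpha\sqrt n)\to s\in(0,\infty)$, then for any $z\in\R$
\begin{equation}\label{eq:cross}
    \Pr\bigl(\norm{D_n^\alpha}_T\leq\alpha T(a+z/a)\bigr)\to\exp(-e^{-z}\cosh s).
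\end{equation}
\end{lemma}

\begin{proof}
For a horizontal unit vector $e$ we have $\ip{e,\ell(t)}=tY_n(t)/\sqrt n$ with a constant $\lambda$ and $\sigma_\lambda=1$.
So the first claims follow from Lemma~\ref{l:sz}, applied to finite nets of directions $e$.

By~\eqref{eq:rem}, $P_ne_3-e_3=\ell+\OP(r^2)$.
Since $P_ne_3$ is a unit vector, $w_n=\frac12\norm{P_ne_3-e_3}^2$.
This gives the formula for $w_n$.
For $u_n$ we use~\eqref{eq:R} with $b_k:=Q_ke_3-e_3$.
The cross product of two horizontal vectors is vertical.
Hence the first coordinate of $e^{Bkh}(\zeta_k\times b_k)$ is at most $\sqrt2\abs{\ip{e_3,b_k}}=\norm{b_k}^2/\sqrt2$ in modulus.
By Lemma~\ref{l:lin} the $L^q$-norm of $\norm{b_k}^2$ is at most $32q\theta^2$.
So~\eqref{eq:mart} gives $\norm{u_n(t)-\ell_1(t)}_{L^q}\leq C(q^{3/2}\theta^3+\theta^2)$.
By~\eqref{eq:grid}, $\norm{u_n-\ell_1}_T=\OP(r^3+r^2/a^2)$, and~\eqref{eq:uw} is proved.

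Under the additional assumption $r/\alpha\sim2s/a^2\to0$.
Consider the two functions
\[
    \frac{D_n^\alpha}{\alpha\sqrt n}=\ell_1+\frac{\norm\ell^2}{2\alpha}+\oP\Bigl(\frac{r^2}\alpha\Bigr)
    \qquad\text{and}\qquad\ell_1+\frac{r^2}{2\alpha}.
\]
Both equal $\ell_1+\oP(r)$.
So at a point where either of them attains its maximal modulus we have $\abs{\ell_1}\sim r$.
Since $\norm\ell_T\sim r$, this forces $\norm\ell\sim r$ at that point, and there the two functions differ by $\oP(r^2/\alpha)$.
Hence their maximal moduli differ by $\oP(r^2/\alpha)$.
Multiply by $\sqrt n/T$ and use $\sqrt n\,r^2/(2\alpha T)\sim s/a$.
We obtain
\[
    \frac{\norm{D_n^\alpha}_T}{\alpha T}=\Bigl\|\frac{\sqrt n\,\ell_1}T+\frac sa\Bigr\|_T+\oP(1/a).
\]
The process $\sqrt n\,\ell_1/T$ is a sum of independent terms of size $O(n^{-1/2})$.
Its covariance is $tt'T^{-2}n^{-1}\sum_k\cos((t-t')k/n)$, which is within $O(T/n)$ of the covariance of $tZ(t)/T$.
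Restricting to the grid changes both suprema by $\oP(1/a)$.
Apply Lemma~\ref{l:cck} with $\sigma=1$ and $\mu_j=\pm s/a$, and then Lemma~\ref{l:gumbel}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
\emph{Part~(a).}
Choose $\gamma,\beta>0$ with $\gamma^2+\beta^2=\rho^2$ and $\gamma c>1/2$.
For a uniform random sign $\eps$ put
\[
    A:=\Bigl(-\frac{\rho(1+\eps)}2\Bigr)\oplus\begin{pmatrix}\gamma&-\beta\eps\\ \beta\eps&\gamma\end{pmatrix},\qquad x=y:=(1,1,0).
\]
Then $G(t)=\frac\rho2te^{-\rho t/2}N_0$ with a standard Gaussian $N_0$, so $G$ is bounded on $[0,\infty)$.
If $\bar\eps$ is the mean of the $n$ signs, then
\[
    D_n(t)=\sqrt n\,e^{-\rho t/2}(e^{-\rho t\bar\eps/2}-1)+\sqrt n\,e^{\gamma t}(\cos(\beta t\bar\eps)-1).
\]
At $t=c\log n$ the first term tends to $0$ in probability.
The second equals $-(\frac12+\oP(1))\beta^2t^2n^{\gamma c-1/2}(\sqrt n\,\bar\eps)^2$ and tends to $-\infty$ in probability.

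\emph{Part~(c).}
Here $D_n=D_n^1$ and $\E\phi_t(s)\phi_{t'}(s)=tt'\cos((t-t')s)$, so $G(t)=tZ(t)$.
The first limit is Lemma~\ref{l:gumbel} with $s=0$.
Since $a^2\sim\log n$, the second is~\eqref{eq:cross} with $\alpha=1$ and $s=c/2$.

\emph{Part~(b).}
We damp the linear term of the qubit and keep its quadratic term.
The function $\varphi(t):=(\sin t/t)^2$ is the characteristic function of the triangular law on $[-2,2]$.
So any finite or infinite sum
\begin{equation}\label{eq:psi}
    \psi(t)=\sum_jp_j\varphi(t/n_j),\qquad p_j>0,\quad\sum_jp_j<\infty,\quad n_j\geq1,
\end{equation}
is the Fourier transform of a finite symmetric measure on $[-2,2]$.
Let $\mathcal K$ be the complex $L^2$-space of this measure, regarded as a real Hilbert space, and let $(Wf)(\omega):=i\omega f(\omega)$.
Then $W$ is bounded and skew-symmetric, and $\ip{1,e^{Wt}1}=\psi(t)$.
With the qubit operator $A$, take on $(\mathcal K\otimes\R^3)\oplus\R^3$ the operator and the vectors
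\[
    (W\otimes I+I\otimes A)\oplus A,\qquad x:=(1\otimes e_3,\,e_3),\qquad y:=(1\otimes e_1,\,-e_3).
\]
The composition of its semigroups is $(e^{Wt}\otimes P_n(t))\oplus P_n(t)$.
So the normalized error is $D_n^\psi$, and the limit process is $G^\psi$.
Let $\Delta_n^\psi$ be the corresponding value of $\Delta_n(T_n)$.
It remains to choose $\psi$.

First note that
\begin{equation}\label{eq:weight}
    \sup_{t\geq0}\frac{t\abs{Z(t)}}{1+t^2}<\infty\ \text{ a.s.},\qquad\sup_{t\leq n}\frac{\sqrt n\,\abs{u_n(t)}}{1+t^2}=\OP(1).
\end{equation}
Indeed, by~\eqref{eq:rem} we may replace $\sqrt n\,u_n(t)$ by $\sqrt n\,\ell_1(t)=tY_n(t)$.
For $f=Z$ and $f=Y_n$ the variances of $f(t)$ and $f'(t)$ are at most $1$.
So $\E\sup_{[k,k+1]}f^2\leq2\int_k^{k+1}\E(f^2+f'^2)\,dt\leq4$.
Summing with the weights $(1+k)^{-2}$ gives~\eqref{eq:weight}.

If $T_n\geq n^{1/3}$ infinitely often, take $\psi=\varphi$.
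By~\eqref{eq:weight}, $G^\psi$ is bounded on $[0,\infty)$.
By~\eqref{eq:weight} and Lemma~\ref{l:qubit}, $\norm{D_n^\psi}_{n^{1/3}}\geq\sqrt n\norm{w_n}_{n^{1/3}}-\OP(1)\to\infty$ in probability.
So $\limsup\Delta_n^\psi=1$.

Otherwise pass to a subsequence on which $T\leq n^{1/3}$ and $Tn^{-1/4}\log n\to\infty$.
Put
\[
    \alpha_n:=\frac{Ta^3}{2\sqrt n}\to0,\qquad H_n:=\alpha_nTa=\frac{T^2a^4}{2\sqrt n}\to\infty.
\]
Fix a finite, possibly empty, sum $\psi_0$ of the form~\eqref{eq:psi}, and put $\psi_n(t):=\psi_0(t)+\alpha_n\varphi(t/n)$.
We claim that
\begin{equation}\label{eq:kappa}
    \Delta_n^{\psi_n}\to\kappa:=\sup_z\bigl(\exp(-e^{-z})-\exp(-e^{-z}\cosh1)\bigr)>0.
\end{equation}
On $[0,T]$ we have $\abs{\psi_n(t)-\alpha_n}\leq\psi_0(t)+t^2/n^2\leq C/(1+t^2)$.
So on $[0,T/2]$ the difference $D_n^{\psi_n}-D_n^{\alpha_n}$ is $\OP(1)=\oP(H_n)$, by~\eqref{eq:weight}.
On $[T/2,T]$ it is $\OP(a/T)=\oP(H_n/a^2)$, because $\sqrt n\norm{u_n}_T\sim Ta$.
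By Lemma~\ref{l:qubit}, $\norm{D_n^{\alpha_n}}_{T/2}\sim H_n/2$ and $\norm{D_n^{\alpha_n}}_T\sim H_n$.
Hence, with probability tending to $1$, both functions attain their maximal moduli in $[T/2,T]$.
These moduli differ by $\oP(H_n/a^2)=\oP(\alpha_nT/a)$.
Thus~\eqref{eq:cross} holds for $D_n^{\psi_n}$ with $s=1$.
The same comparison of $G^{\psi_n}$ with $G^{\alpha_n}$, using Lemma~\ref{l:gumbel} in place of Lemma~\ref{l:qubit}, gives the limit $\exp(-e^{-z})$ under the same normalization.
This proves~\eqref{eq:kappa}.

For a fixed $n$, both suprema depend continuously on $\psi$ in the uniform norm.
The Kolmogorov distance is lower semicontinuous under weak convergence, so the condition $\Delta_n^\psi>\kappa/2$ is open in $\psi$.
Now start from $\psi^{(0)}:=0$.
At step $j$ use~\eqref{eq:kappa} to choose $n_j$, larger than all previous ones, so that
\[
    \psi^{(j)}(t):=\psi^{(j-1)}(t)+\alpha_{n_j}\varphi(t/n_j)
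\]
satisfies $\Delta_{n_j}^{\psi^{(j)}}>\kappa/2$ and $\alpha_{n_j}\leq2^{-j}\min\{1,\eps_1,\ldots,\eps_{j-1}\}$.
Then choose $\eps_j>0$ so that $\Delta_{n_j}^\psi>\kappa/2$ whenever $\sup\abs{\psi-\psi^{(j)}}\leq\eps_j$.
The limit $\psi$ of $\psi^{(j)}$ has the form~\eqref{eq:psi}, and $\Delta_{n_j}^\psi>\kappa/2$ for all $j$.
\end{proof}

\section{Proof of the convergence to the ball}\label{s:ball}

\begin{proof}[Proof of Theorem~\ref{t:ball}]
Note that $T\sqrt{2\log T/n}\to c$.
Fix an integer $N$; below $C$ does not depend on $N$.
For $j=1,\ldots,N$ denote
\[
    I_j:=\Bigl\{k:\frac{j-1}N<\frac kn\leq\frac jN\Bigr\},\qquad V_j(t):=h\sum_{k\in I_j}X_k^1(kh),\qquad V:=(V_1,\ldots,V_N)\in\g^N.
\]
Consider the (possibly degenerate) ellipsoid
\[
    \Ecal:=\Bigl\{\bigl(N^{-1}\Gamma^{1/2}w_j\bigr)_{j\leq N}\ :\ N^{-1}\sum_j\ip{w_j,w_j}\leq c^2\Bigr\}\subset\g^N.
\]

\emph{Step 1: the set $\{(V(t),e^{Bt}):t\leq T\}$ converges in probability to $\Ecal\times\T$.}
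Identify $\lambda\in\g^N$ with a step function.
Then $\ip{\lambda,V(t)}=tY_n(t)/\sqrt n$ and $\max_{v\in\Ecal}\ip{\lambda,v}=c\sigma_\lambda$.
By Lemma~\ref{l:sz}, for any $\tau\in(0,1]$ and any relatively dense $J$,
\begin{equation}\label{eq:supp}
    \sup_{t\in J\cap[0,\tau T]}\ip{\lambda,V(t)}\xrightarrow{\ \Pr\ }\max_{v\in\tau\Ecal}\ip{\lambda,v}.
\end{equation}
Take $J=\R$ and approximate $\tau\Ecal$ from outside by polytopes.
We see that $V([0,\tau T])$ lies within $\oP(1)$ of $\tau\Ecal$.

Conversely, take $U\in\T$, $\eps>0$ and $v\in\Ecal\setminus\{0\}$.
The point $v$ lies on the relative boundary of some $\tau\Ecal$, so it is the only maximum point on $\tau\Ecal$ of some functional $\lambda$.
By~\eqref{eq:supp} with $J=\{t:\norm{e^{Bt}-U}<\eps\}$, there are random $t_n\in J\cap[0,\tau T]$ with $\ip{\lambda,V(t_n)}\to\ip{\lambda,v}$ in probability.
Since $V(t_n)$ is within $\oP(1)$ of $\tau\Ecal$, compactness gives $V(t_n)\to v$ in probability.
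Applying this to a finite net of pairs $(v,U)$ completes the step.
(If $\Ecal=\{0\}$, any fixed positive $t\in J$ will do.)

\emph{Step 2: with probability tending to $1$,}
\begin{equation}\label{eq:blocks}
    \sup_{t\leq T}\norm{P_n(t)e^{-Bt}-e^{V_1(t)}\ldots e^{V_N(t)}}\leq C/N.
\end{equation}
For $I_j=\{l+1,\ldots,l'\}$ put $U_j:=e^{Blh}e^{A_{l+1}h}\ldots e^{A_{l'}h}e^{-Bl'h}$.
Then $P_n(t)e^{-Bt}=U_1\ldots U_N$.
Apply Lemma~\ref{l:lin} to the factors of one block and to each basis vector.
We get
\[
    U_j=I+V_j+h\sum_{k\in I_j}X_k^0+E_j(t),\qquad\norm{E_j(t)}_{L^q}\leq\frac{CqT^2}{nN}\quad\text{for all }q\geq2.
\]
Therefore $\E\exp(\norm{E_j(t)}/\beta)\leq2$ for $\beta:=CT^2/(nN)$ with a larger $C$.
The blocks are independent, so
\[
    \Pr\Bigl(\sum_j\norm{E_j(t)}>5\beta\log n\Bigr)\leq2^Nn^{-5}.
\]
The independence is essential here: bounding each block separately would lose a factor $N$.
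We have $\beta\log n\leq C/N$, and $E_j$ is $Cn$-Lipschitz.
So the union bound over the grid gives $\sup_{t\leq T}\sum_j\norm{E_j(t)}\leq C/N$ with probability tending to $1$.

Next, $h\sum_{k\in I_j}X_k^0=\OP(T/\sqrt n)=\oP(1)$ uniformly in $t$, because the sum does not depend on $t$.
Since $V_j$ is skew-symmetric, Step~1 gives
\[
    \sum_j\norm{e^{V_j}-I-V_j}\leq\sum_j\norm{V_j}^2\leq c^2/N+\oP(1).
\]
All the matrices $U_j$ and $e^{V_j}$ are orthogonal.
So the norm in~\eqref{eq:blocks} is at most $\sum_j\norm{U_j-e^{V_j}}$, and~\eqref{eq:blocks} follows.

\emph{Step 3: the set $K_{c,N}:=\{e^{v_1}\ldots e^{v_N}:v\in\Ecal\}$ is at Hausdorff distance at most $C/N$ from $K_c$.}
This set is the part of $K_c$ given by the functions $w$ constant on each interval $J_j:=((j-1)/N,j/N]$.
For a general $w$, replace it by its averages over these intervals.
This does not increase its $L^2$-norm.
Both before and after the replacement, the evolution over $J_j$ is an orthogonal matrix whose distance from $I+\int_{J_j}\Gamma^{1/2}w\,ds$ is at most
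\[
    \Bigl(\int_{J_j}\norm{\Gamma^{1/2}w}\,ds\Bigr)^2\leq\frac CN\int_{J_j}\ip{w,w}\,ds.
\]
Summing over $j$, we see that $g(1)$ moves by at most $C/N$.

By the three steps, with probability tending to $1$ the random set in the theorem is at Hausdorff distance at most $C/N$ from $K_c\times\T$.
Since $N$ is arbitrary, the convergence is proved.

In particular, for $T\sim c\sqrt{n/\log n}$,
\[
    \sup_{t\leq T}\norm{P_n(t)-e^{Bt}}\xrightarrow[n\to\infty]{\Pr}\sup_{g\in K_c}\norm{g-I}.
\]
The limit is at most $c\norm\Gamma^{1/2}$, and it is positive for every $c>0$ if $\Gamma\neq0$.
The left side is monotone in $T$, so the last assertion of the theorem follows.
\end{proof}

\end{document}
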